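# Counting Boltzmann machines by their ground states

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moser and Kameda showed that a Boltzmann machine with $n$ observable and $l$ hidden units can be described, up to equivalence, with fewer than $(n+l)^5$ bits. They deduced that some sets of $n$-bit vectors cannot be memorized with fewer than $2^{(n-1)/5}$ hidden units. We derive both results from one identity, obtained by adding up the energies of one ground state per memorized vector. The proof uses no linear algebra and no estimate of the connection strengths. It improves the description length to at most $(n+l)^3$ bits and the lower bound to $\sqrt{2^{n+1}/n}-n-1$ hidden units. A separate construction shows that this lower bound is tight up to a constant factor.

## 1. Introduction

A Boltzmann machine [AHS85] is a network of binary units whose states are weighted according to a quadratic energy. At low temperature, almost all probability lies on the states of least energy. The user sees only the *observable* units, so the machine serves as a memory for the observable parts of these states. The remaining units are *hidden*, and we ask how many of them such a memory needs.

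The main result of Moser and Kameda [MoK90, Theorem 2 and Corollaries 2, 3] is that every machine has a short description, so that some vector sets need exponentially many hidden units. Their proof normalizes the machine by negating units and writes a linear constraint for every state. It then passes to a basic solution and bounds that solution by Cramer's rule. This is the classical method for bounding the weights of a threshold gate [Mur71].

Threshold logic offers two shorter routes, because the states of least energy of a machine with $m$ units form a quadratic threshold set. One route counts the regions of a hyperplane arrangement, the method behind the bound of [AbJ85] for Hopfield nets. The other uses Chow's theorem that a threshold function is determined by the number and the sum of its true points [Cho61], which [Bru90] extends to polynomial threshold functions. Both routes give $2^{O(m^3)}$ machines and hence a lower bound of order $2^{n/3}$. Both keep track of every state of least energy, including its hidden part.

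Our proof takes from Chow the idea of comparing sums, and his is the closest earlier argument. The step we add is to sum over *only one* state for each memorized vector. The sum then has small entries, however many hidden units there are, and it still determines the memorized set. Because all summands have the least possible energy, one equation proves this. We have not seen this step in the literature.

The rest of this section contains the definitions. Section 2.1 contains the entire proof of the main result. Sections 2.2 and 2.3 are independent supplements: the first obtains small integer connection strengths without determinants, and the second matches the lower bound. Section 3 treats machines with restricted connections. No proof relies on a cited result.

### 1.1 Boltzmann machine

A machine with $m$ units has rational *connection strengths* $w_{ij}$ and *thresholds* $\Theta_i$. A *state* $\hat s\in\{0,1\}^m$ has the *energy*

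$$E(\hat s)=-\sum_{i<j}w_{ij}s_is_j+\sum_i\Theta_is_i=\sum_{i\le j}p_{ij}s_is_j ,$$

where $p_{ij}=-w_{ij}$ for $i<j$ and $p_{ii}=\Theta_i$. The number of these *parameters* $p_{ij}$ is

$$d=m(m+1)/2 .$$

A *ground state* is a state that attains the least energy $E_{min}$.

### 1.2 Auto-associative set

Let $m=n+l$ with $n\ge1$. We write $\hat s=(\hat\alpha,\hat\beta)$, with observable part $\hat\alpha\in\{0,1\}^n$ and hidden part $\hat\beta\in\{0,1\}^l$. Following [MoK90], a machine $BM$ memorizes its *auto-associative set*

$$AS(BM)=\{\hat\alpha \mid (\hat\alpha,\hat\beta)\text{ is a ground state for some }\hat\beta\},$$

and machines that memorize the same set are *equivalent*. This set is never empty. Adding a hidden unit whose parameters are all zero does not change it.

Let $H(n)$ be the least $l$ such that every non-empty subset of $\{0,1\}^n$ is memorized by some machine with $l$ hidden units.

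## 2. General machines

### 2.1 Lower bound on the number of hidden units

For each $\hat\alpha\in AS(BM)$, choose one ground state $(\hat\alpha,\hat\beta)$, and let $R$ be the set of chosen states. We call the $d+1$ integers

$$v=|R|,\qquad t_{ij}=\sum_{\hat s\in R}s_is_j\quad(i\le j)$$

a *tally* of $BM$. They satisfy $0\le t_{ij}\le v\le 2^n$.

**Theorem 1:** Two machines with $n$ observable and $l$ hidden units that have a tally in common are equivalent. Consequently, every such machine can be described, up to equivalence, with $n(d+1)$ bits.

**Proof:** Let the sets $R$ for $BM$ and $R'$ for $BM'$ give the same tally, and let $E$ be the energy of $BM$. Then

$$\sum_{\hat s\in R'}E(\hat s)\;=\;\sum_{i\le j}p_{ij}t_{ij}\;=\;\sum_{\hat s\in R}E(\hat s)\;=\;v\,E_{min}. \tag{1}$$

Each of the $v$ terms on the left is at least $E_{min}$, so each equals $E_{min}$. Thus $R'$ consists of ground states of $BM$, which gives $AS(BM')\subseteq AS(BM)$. The opposite inclusion follows by symmetry.

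If $v<2^n$, describe the machine by writing each entry of a tally with $n$ bits. If $v=2^n$, the memorized set is $\{0,1\}^n$, and we assign to it the otherwise unused string of zeros. ♡

An equivalent machine can be recovered from a tally by enumerating machines until one has that tally. For $m\ge2$ we have $n(d+1)\le m^3<m^5$, so Theorem 1 contains Theorem 2 of [MoK90]. (That bound has to exclude $m=1$, where there are three inequivalent machines.) Counting the descriptions gives the next two results.

**Corollary 1:** Machines with $n$ observable and $l$ hidden units memorize at most $2^{n(d+1)}$ different sets. ♡

**Corollary 2:** For every $n$,

$$H(n)\ \ge\ \sqrt{2^{n+1}/n}-n-1 .$$

In particular, $H(n)\ge 2^{(n-1)/5}$ for all $n\ge10$.

**Proof:** Let $l=H(n)$. There are more than $2^{2^n-1}$ non-empty subsets of $\{0,1\}^n$, so Corollary 1 gives

$$2^n\le n(d+1)\le \tfrac12\,n\,(n+l+1)^2 .$$

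This is the first assertion.

For $n=10$ it gives $H(10)>3$, hence $H(10)\ge4>2^{9/5}$. For $n\ge11$ we have $\sqrt{2^{n+1}/n}>n+1+2^{(n-1)/5}$. Indeed, at $n=11$ the left side exceeds $19$ and the right side is $16$. Each further step multiplies the left side by more than $1.3$ and the right side by less than $1.2$. ♡

**Remark:** The bound $2^{(n-1)/5}$ is printed in [MoK90] without a range for $n$. The empty set satisfies it vacuously, but non-empty sets require a range. For $n\le2$ every real function on $\{0,1\}^n$ is a polynomial of degree at most two, so $H(n)=0$. The count in [MoK90] yields $l\ge2^{n/5}-n$, which reaches $2^{(n-1)/5}$ from $n=42$ on. Corollary 2 covers that range and extends it down to $n=10$.

### 2.2 Small connection strengths

The proof in [MoK90] also shows that the description can be a list of integer parameters. Section 2.1 does not need this fact, but it too has a short proof. We use Dirichlet's pigeonhole argument for simultaneous approximation. Frank and Tardos [FrT87] applied such approximation to shrink a vector while preserving the signs of its inner products. Here one application to a smallest vector is enough.

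**Theorem 2:** Every machine is equivalent to one on the same units whose parameters are integers of absolute value less than $2(2d)^d$. For $m\ge2$ these parameters can be listed with fewer than $m^5$ bits.

**Proof:** Let $\hat p$ be the vector of parameters. The energy difference of two states has the form $\hat a\cdot\hat p$ with $\hat a\in\{-1,0,1\}^d$. Hence the signs (positive, zero or negative) of all these products determine the ground states. Clearing denominators gives an integer vector with the same signs. Replace $\hat p$ by such an integer vector with $M=\max|p_{ij}|$ as small as possible. Put $Q=(2d)^d$ and suppose that $M\ge2Q$.

Cut $[0,1)^d$ into $Q$ half-open boxes of side $1/(2d)$. Two of the points $k\hat p/M \bmod 1$, for $k=0,\dots,Q$, lie in the same box. Subtracting them, we find an integer $q$ with $1\le q\le Q$ and an integer vector $\hat z$ such that $q\hat p/M=\hat z+\hat e$, where all entries of $\hat e$ have absolute value less than $1/(2d)$. Consider the integer vector

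$$\hat p'=\hat p-\hat z=(1-q/M)\,\hat p+\hat e .$$

We have $1-q/M\ge\frac12$, and $|\hat a\cdot\hat e|<\frac12$ for all $\hat a\in\{-1,0,1\}^d$. If $\hat a\cdot\hat p=0$, the integer $\hat a\cdot\hat p'$ is therefore $0$. Otherwise $|\hat a\cdot\hat p|\ge1$, and $\hat a\cdot\hat p'$ has the same sign as $\hat a\cdot\hat p$. But all entries of $\hat p'$ have absolute value less than $M-q+\frac12<M$, a contradiction.

The list takes $d\,(2+\lceil d\log_2(2d)\rceil)$ bits. For $m=2$ this is $30<2^5$. For $m\ge3$ we use $2d\le2^{m+1}$, $d\le\frac23m^2$ and $m+1\le\frac43m$ to bound it by $\frac43m^2+\frac{16}{27}m^5<m^5$. ♡

### 2.3 A matching upper bound

We now show that the count in section 2.1 loses only a constant factor in the number of hidden units.

Representing an arbitrary real function of $n$ bits as the minimum of a quadratic over auxiliary bits takes $\Theta(2^{n/2})$ such bits in the worst case [ABCG17]. From that work we borrow the use of pairs of auxiliary units to address a table. To save a factor $\sqrt n$, we let one parameter carry $\Theta(n)$ bits of the table. This follows the example of Lupanov [Lup73], who obtained the order $\sqrt{2^n/n}$ for threshold circuits. Cancelling the energy of auxiliary threshold units is called neutralization in [MMD23].

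**Theorem 3:** $H(n)=\Theta(\sqrt{2^n/n})$.

**Proof:** By Corollary 2, only the upper bound remains. Let $VS\subseteq\{0,1\}^n$ be non-empty, and put $r=\lceil n/3\rceil$ and $N=\lceil\sqrt{2^n/r}\,\rceil$. The binary value of each $\hat\alpha$ has a unique expansion

$$val(\hat\alpha)=a+Nb+N^2c,\qquad 0\le a,b<N,\quad 0\le c<r .$$

Let $T(a,b)$ be the $r$-bit number whose bit $c$ is $0$ exactly when $a+Nb+N^2c$ is the value of a member of $VS$. For each $a$, list the indices $b$ as $\pi_a(0),\dots,\pi_a(N-1)$ in non-decreasing order of $T(a,b)$. Let $\nu_a(k)$ be the number of $b$ with $T(a,b)<k$. Then

$$T(a,\pi_a(j))\ge k\iff j\ge\nu_a(k). \tag{2}$$

We use hidden units $x_i,y_i,g_i,h_i$ for $0\le i<N$, units $z_i$ for $0\le i<r$, and units $u_k$ for $1\le k<2^r$. Their number is $4N+r+2^r-1=O(\sqrt{2^n/n})$. We define four integer polynomials $F_0,\dots,F_3$ of degree at most two. Each is examined only on the states where the earlier ones vanish. Brackets $[\,\cdot\,]$ denote truth values.

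First, let

$$F_0=\Big(\sum x_i-1\Big)^2+\Big(\sum y_i-1\Big)^2+\Big(\sum z_i-1\Big)^2+\Big(val(\hat\alpha)-\sum ix_i-N\sum iy_i-N^2\sum iz_i\Big)^2 .$$

This is non-negative. It vanishes exactly when $x_a,y_b,z_c$ are the only active units in their three groups.

Second, put $L_j=\sum_i iy_i-\sum_i\pi_i(j)x_i$, which now equals $b-\pi_a(j)$. As a function of the units $g_j$ and $h_j$, the polynomial

$$G_1=-\sum_j\big(g_j(2L_j+1)+h_j(2L_j-1)\big)$$

has the unique minimizer $g_j=[L_j\ge0]$, $h_j=[L_j\ge1]$. Its minimum $\mu_1(a,b)$ depends only on $a$ and $b$. Hence $F_1=G_1-\sum_{i,j}\mu_1(i,j)x_iy_j$ is non-negative and vanishes exactly at this minimizer. There $g_j-h_j=[b=\pi_a(j)]$, so the linear form $J=\sum_j j(g_j-h_j)$ satisfies $\pi_a(J)=b$.

Third, as a function of the units $u_k$, the polynomial

$$G_2=-\sum_k u_k\Big(2J-2\sum_i\nu_i(k)x_i+1\Big)$$

has the unique minimizer $u_k=[J\ge\nu_a(k)]$. By (2), this means $u_k=[T(a,b)\ge k]$. The minimum $\mu_2(a,b)$ again depends only on $a$ and $b$. Hence $F_2=G_2-\sum_{i,j}\mu_2(i,j)x_iy_j$ is non-negative and vanishes exactly at this minimizer.

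Finally,

$$F_3=\sum_{i,k}\big(bit_i(k)-bit_i(k-1)\big)z_iu_k$$

now telescopes to $bit_c(T(a,b))$. This is $0$ if $\hat\alpha\in VS$ and $1$ otherwise.

In every state, the first non-zero value among $F_0,\dots,F_3$, if there is one, is therefore positive. Moreover, all four vanish for some hidden state if and only if $\hat\alpha\in VS$. For a sufficiently large integer $\lambda$, the polynomial $\lambda^3F_0+\lambda^2F_1+\lambda F_2+F_3$ is non-negative and vanishes exactly where all four do. Dropping its constant term and using $s_i^2=s_i$, we obtain the energy of a machine that memorizes $VS$. ♡

## 3. Structured machines

Suppose that only a prescribed set of connections is allowed. The entries $t_{ij}$ belonging to absent connections do not contribute to (1), so they can be left out of the tally. Theorem 1 and Corollary 1 then hold with $d$ equal to the number of units plus the number of allowed connections.

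In a *2-layer* machine, every connection joins an observable unit to a hidden unit. For these machines, [MoK90, Corollary 8] gives the lower bound $2^{n/3}/n$. For the related task of approximating all $k$-variable boolean functions by conditional distributions, [MAG15, Theorem 21] gives a lower bound of order $2^{k/2}$.

**Corollary 3:** Some non-empty subset of $\{0,1\}^n$ needs at least $\frac{2^n}{n(n+1)}-1$ hidden units on a 2-layer machine. For some $k$-variable boolean function $f$, the set $\{(\hat x,f(\hat x))\}$ needs at least $\frac{2^k}{(k+1)(k+2)}-1$.

**Proof:** Here $d+1=(n+1)(l+1)$. Memorizing all non-empty sets requires $n(d+1)\ge2^n$, as in Corollary 2. Memorizing the sets of all $2^{2^k}$ functions requires $n(d+1)\ge2^k$, where $n=k+1$. ♡

**Remark:** In the machine of Theorem 3, replace each $\alpha_i$ in the energy by a new hidden unit $\alpha_i'$ and add $\sum_i(\alpha_i-\alpha_i')^2$. The memorized set is unchanged, and no two observable units are connected. By Corollary 3, for large $n$ some sets need exponentially more hidden units on a 2-layer machine than on a machine of this kind. This answers the first open question of [MoK90] for machines without connections among observable units. For separations between shallow and deep machines in other representation tasks, see [ReD26].

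## 4. Conclusion and open questions

The set memorized by a Boltzmann machine is determined by its size together with the number of times each unit, and each pair of units, is active in one chosen ground state per vector. The short description and the exponential lower bound of [MoK90] follow from this fact by counting, and the resulting lower bound has the correct order. We leave two questions open:

- Does $H(n)/\sqrt{2^n/n}$ converge, and is the limit the constant $\sqrt2$ of Corollary 2?
- Is the order $2^n/n^2$ of Corollary 3 tight for 2-layer machines?
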